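# WHEN ONE JACOBIAN IS ENOUGH: A LOSS DICHOTOMY FOR LEARNING WITHOUT REPEATED BACKPROPAGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network can be trained by storing its Jacobian once and multiplying it, at each step, by the current output error. We determine when this method can learn everything that statistical-query (SQ) algorithms can. We assume finitely many labels, a loss with locally Lipschitz gradient, and gradients with worst-case inverse-polynomial error. The network may be designed for the task and may use internal noise. The answer then depends only on the loss. If no nontrivial linear combination of the per-label losses is affine in the outputs, constant-step descent with **one** stored Jacobian simulates every SQ algorithm. Otherwise **no fixed polynomial number** of Jacobians suffices, whatever the architecture and optimizer. Cross-entropy and the square loss belong to the second group. The focal loss, the exponential loss and an arbitrarily small bounded perturbation of cross-entropy belong to the first. For the first group we also identify the role of rank: in input dimension $d$, a stored Jacobian of rank $O(r)$ learns exactly the problems that SQ algorithms learn with $O(r\log d)$ bits of memory.

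## 1 INTRODUCTION

Each step of gradient descent combines an output error, supplied by the forward pass, with a Jacobian, supplied by the backward pass. Anonymous (2026) propose to compute a low-rank Jacobian once and reuse it, while still running the true nonlinear forward pass. They justify this by laziness: if the Jacobian barely moves, the stored copy stays accurate.

This leaves open what is lost by giving up repeated backpropagation. Gradient descent on a suitably designed network can simulate any SQ algorithm (Abbe et al., 2021), and so it can learn far more than a kernel machine. That construction places each new query in the Jacobian. One might therefore expect a frozen Jacobian to confine training to its tangent kernel.

We show that this depends on the loss. Under cross-entropy, the output error is the predicted distribution minus the one-hot label. The label contributes the same vector to every update until the Jacobian is recomputed, so the learner cannot ask a new question about the labels. Under many other losses, moving the output changes how the labels are weighted. The forward pass can then ask the questions that the backward pass would have asked. One linear-algebraic condition separates the two cases.

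In the finite-precision model of Section 1.1, we prove four results: (i) a necessary and sufficient condition on the loss for one Jacobian to match all SQ algorithms, with an exponential lower bound when it fails; (ii) for losses meeting the condition, an equivalence between Jacobian rank and memory; (iii) for cross-entropy and the square loss, a proof that learning a two-class target and its negation under all input distributions, from one initial Jacobian, forces a margin in the tangent kernel; and (iv) for the binary logistic and square losses, a proof that updating a linear readout exactly restores full SQ power. The positive results are simulations on purpose-built networks. They determine the power of the update rule and do not claim a speedup on standard architectures.

### 1.1 Notations

Inputs lie in $\{0,1\}^d$ and labels in a fixed set $\mathcal Y$ of size $Y\ge2$. The loss $\ell(y,u)$ has a locally Lipschitz gradient $\nabla\ell$ in $u\in\mathbb R^c$. A fixed decoder, such as argmax or sign, turns outputs into labels, and each label $y$ is decoded from some rational vector $o_y$. Constants may depend on the loss and decoder.

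**Training.** A model is a map $f(w;x,\zeta)\in\mathbb R^c$ with trainable weights $w\in\mathbb R^m$ and possibly random frozen weights. The *tag* $\zeta$ is internal noise, like a dropout mask. It is uniform on a finite set and independent of $(x,y)\sim D$. Given a stored Jacobian $J(x,\zeta)\in\mathbb R^{c\times m}$, the *replayed gradient* is

$$R_w(x,\zeta,y)=J(x,\zeta)^\top\nabla\ell\big(y,f(w;x,\zeta)\big).$$

Weights range over a domain on which all replayed gradients have entries bounded by some $G$, and leaving it counts as failure. At *precision* $\tau$, step $t$ receives an arbitrary vector $g_t$ with

$$\|g_t-\mathbb E R_{w_t}\|_\infty\le\tau G. \tag{1}$$

*Frozen-Jacobian descent* stores $J_0=\nabla_w f(w_0;\cdot)$ and sets $w_{t+1}=w_t-\eta g_t$. Its *rank* is the dimension of the span of all rows of $J_0$.

Our lower bounds allow more. A *$k$-Jacobian procedure* chooses each iterate as an arbitrary function of the vectors received so far. At most $k$ times, counting initialization, it also chooses a new stored function $J$ in the same way. It receives no other information about $D$.

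**Statistical queries.** An SQ algorithm (Kearns, 1998) asks $q$ adaptive queries $\phi(x,y)\in[-1,1]$ and receives each mean up to a tolerance $\tau_0$. It has *$s$ bits of memory* if it has a state $S\in\{0,1\}^s$ that determines its query $\phi_S$ and classifier $h_S$, and an answer $v$ moves it to a state $\Gamma(S,v)$. Read-only random bits are free, and the classifier may be randomized. Storing rounded answers shows that $s=O(q\log(2/\tau_0))$ is always enough, after halving the tolerance. The algorithm is *efficient* if $\phi,h,\Gamma$ have polynomial-size circuits.

**Learning.** The *error* of a method on $D$ is its misclassification probability, maximized over valid answers and then averaged over the method's randomness. A *problem* is a sequence of families $\mathcal P_d$ of distributions. It is *learnable to error $\varepsilon$* if, for each $\delta>0$, error $\varepsilon+\delta$ is attained on all of $\mathcal P_d$ for large $d$. The numbers of trainable weights, steps or queries, and the inverse precision or tolerance, must be polynomial in $d$. A class of methods *matches SQ* if, for every $\varepsilon$, it learns to error $\varepsilon$ every problem that SQ algorithms do.

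## 2 Related Work

**Lazy training and derivative reuse.** Jacot et al. (2018) and Chizat et al. (2019) describe regimes where training follows the tangent kernel. Anonymous (2026) and Xia et al. (2026) reuse derivative information computed once. GLMtron (Kakade et al., 2011) is an early method that pairs fixed features in the update with a nonlinear forward map. These works do not characterize the power of such updates.

**Universality of gradient methods.** Abbe & Sandon (2020) and Abbe et al. (2021) simulate general learning algorithms by gradient descent, with a fresh Jacobian at every step. We borrow their use of weights as memory. Lindsey & Litwin-Kumar (2020) prove universality for local plasticity with feedback, where updates use current activations. Joshi et al. (2024) show that the first derivatives of the loss determine which queries a fresh Jacobian can ask. For a stored Jacobian, we show that differences of those derivatives are what matter.

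**Label access and adaptivity.** Patrini et al. (2016) observe that, for linear models and losses such as the logistic and square losses, labels enter only through a mean vector. Daniely & Feldman (2019) relate non-adaptive access to labels to margins, and Theorem 4.2 adapts their argument. Our hard problem builds on the masked parities of Kasiviswanathan et al. (2011), with a mask tailored to the loss.

We also use randomly shifted rounding as in Impagliazzo et al. (2022), paired perturbations in the spirit of Spall (1992), and a compression argument of Steinhardt et al. (2016). To our knowledge, universality with a single Jacobian, the exact condition on the loss, and the equivalence of rank and memory are new.

## 3 What a stored Jacobian can learn

We state the results here and prove them in the appendices.

### 3.1 Algebraic perspective: affine relations

An *affine relation* of $\ell$ is a nonzero $\nu\in\mathbb R^{\mathcal Y}$ such that $u\mapsto\sum_y\nu_y\ell(y,u)$ is affine. If this function has gradient $v$, then

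$$\sum_y\nu_yR_w(x,\zeta,y)=J(x,\zeta)^\top v\qquad\text{for every }w. \tag{2}$$

Nothing the forward pass does can change this component of the replayed gradient. Our main theorem says that this is the only obstruction.

**Theorem 3.1 (Dichotomy).** *In the setting of Section 1.1, the following are equivalent.*

1. *The loss has no affine relation.*
2. *Frozen-Jacobian descent matches SQ.*
3. *For some polynomial $k$, procedures with $k(d)$ Jacobians match SQ.*

Theorem 3.2 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Theorem 3.3, with $n=\lfloor d/2\rfloor$ and $\varepsilon=1/10$, gives $3\Rightarrow1$.

### 3.2 Without a relation, one Jacobian suffices

**Theorem 3.2 (Simulation).** *Suppose $\ell$ has no affine relation. Let $\mathcal A$ make $q$ queries of tolerance $\tau_0$ using $s$ bits of memory. Fix $\delta\in(0,1)$ and an integer $b\ge1$, and put*

$$r=1+\left\lceil\frac{s+\lceil\log_2(q+1)\rceil}{b}\right\rceil .$$

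*There are a number $P=\mathrm{poly}(q,r,2^b,1/\tau_0,1/\delta)$, a step size, and a ReLU network with random frozen weights and $r$ trainable biases, such that for every $D$, running $q$ steps of frozen-Jacobian descent at precision $1/P$ has the following properties.*

*(a) Its error exceeds that of $\mathcal A$ by at most $\delta$.*

*(b) With probability at least $1-\delta$, the network is affine in $w$ near every iterate, with Jacobian exactly $J_0$.*

*(c) Both claims remain true when gradients are averaged over batches of at least $P$ tagged examples, taken from one i.i.d. training set on a schedule independent of the data. If two independent inputs coincide with probability at most $1/P$, the tag can be replaced by a frozen hash of the input.*

*If $\mathcal A$ is efficient, the network has size $\mathrm{poly}(d,P)$.*

On the event in (b), the run coincides with ordinary gradient descent. The Jacobian drift is zero, and so is the Hessian at every iterate. Yet the stored Jacobian in our construction depends only on the tag, so the linearized model learns nothing about the input. Thus a tangent kernel that is constant across iterates does not imply kernel learning. Finite steps are essential here, because the iterates jump over the regions where the network bends.

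### 3.3 With a relation, no fixed polynomial number suffices

**Theorem 3.3 (Lower bound).** *Suppose $\ell$ has an affine relation. For all $k,n\ge1$ and $\varepsilon\in(0,1)$, there is a family of distributions on inputs of $n+O(\log(2kn))$ bits with the following properties.*

*(a) An SQ algorithm running in time $\mathrm{poly}(k,n)$ attains error $\varepsilon$ with $(k+1)n$ queries of tolerance $\Omega(\varepsilon/(kn))$.*

*(b) Every $k$-Jacobian procedure with $m$ weights, $T$ steps and precision $\tau$ has, on some member of the family, error at least*

$$\frac{(1-\varepsilon)(1-2^{-n})}{2}-\frac{m(k+T)}{\tau^2\,2^{n}} .$$

For cross-entropy and the square loss we may take $\sum_y\nu_y=0$, and then all members share one input distribution. The bound therefore also holds when the Jacobian is compressed using full knowledge of that distribution.

### 3.4 Rank as memory

**Theorem 3.4.** *Suppose $\ell$ has no affine relation, and let $r=r(d)\ge1$ be polynomially bounded. Place no limit on the size of the frozen part of the network or on the running time of SQ algorithms.*

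*(a) A problem is learnable to error $\varepsilon$ by frozen-Jacobian descent of rank $O(r)$ if and only if it is learnable to error $\varepsilon$ by SQ algorithms with $O(r\log d)$ bits of memory.*

*(b) If a problem with finite families $\mathcal P_d$ is SQ-learnable to error $\varepsilon$, then rank $O(1+\log|\mathcal P_d|)$ suffices.*

## 4 Consequences for standard losses

### 4.1 Which losses have a relation

**Proposition 4.1.** *Let $p=\mathrm{softmax}(u)$.*

*(a) Cross-entropy $-\log p_y$ and the square loss have affine relations.*

*(b) The focal loss $-(1-p_y)^\gamma\log p_y$ with $\gamma>0$ (Lin et al., 2017) has none. Neither does $-\log p_y+\xi(1-p_y)$ for any $\xi\ne0$ (Leng et al., 2022).*

*(c) A binary margin loss $\varphi(yu)$ has a relation exactly when the even part of $\varphi$ is constant or its odd part is linear. In particular, the exponential and squared hinge losses have none.*

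### 4.2 Cross-entropy and the tangent kernel

Suppose two labels $y_+,y_-$ are such that $\ell(y_+,\cdot)-\ell(y_-,\cdot)$ is affine, with gradient $2v$. This holds for every pair of labels under cross-entropy and the square loss. For a one-Jacobian procedure with randomness $\omega$, define

$$\psi_\omega(x)=\frac1G\,\mathbb E_\zeta\big[J(x,\zeta)^\top v\big],\qquad K(x,x')=\frac1m\,\mathbb E_\omega\langle\psi_\omega(x),\psi_\omega(x')\rangle .$$

Then $K(x,x)\le1$. For cross-entropy and $J=J_0$, this is the averaged and normalized tangent kernel of the logit difference. We identify $\pm1$ with $y_\pm$.

**Theorem 4.2.** *Let $h:\{0,1\}^d\to\{\pm1\}$. Suppose a one-Jacobian procedure at precision $\tau$, run for any number of steps, has error at most $1/4$ on both $h$ and $-h$ under every input distribution. Then $K$ separates $h$ with margin at least $\tau/\sqrt{2m}$.*

Decision lists give a concrete comparison. They are closed under negation and efficiently SQ-learnable under all distributions (Kearns, 1998). Under any normalized kernel, some decision list has margin at most $2^{-\Omega(d^{1/3})}$ (Buhrman et al., 2007; see Daniely & Feldman, 2019). With the exponential loss, one Jacobian of a polynomial-size network therefore learns them. With the logistic loss, one Jacobian requires $m/\tau^2\ge2^{\Omega(d^{1/3})}$.

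### 4.3 The readout

Algorithm 1 of Anonymous (2026) replays every gradient, but their experiments compute the gradient of the linear readout from the current features. Theorems 3.3 and 4.2 do not cover this variant, and the next result shows that they cannot be extended to it.

**Proposition 4.3.** *Let $\ell$ be the binary logistic or square loss. Consider models $f=\rho^\top\Psi(w;x,\zeta)$, where $w$ is updated through the Jacobian stored at initialization and $\rho$ through its current gradient, with errors as in (1). Constant-step training of such models matches SQ.*

## 5 Conclusions

For designed architectures at finite precision, the loss decides whether repeated backpropagation is needed to match SQ. Without an affine relation, one Jacobian is enough, and its rank measures the learner's memory. With one, no fixed polynomial budget of Jacobians covers all SQ-learnable problems.

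Our lower bounds use worst-case gradient errors, as SQ bounds generally do (see Barzilai & Shamir, 2026, for the limits of this model). They do not address small batches in exact arithmetic or optimizers that observe loss values. Whether changing the loss improves Jacobian reuse on standard architectures remains open.

## A Simulation with One Jacobian: Statements and Proofs

Throughout this appendix, $\ell$ has no affine relation.

### A.1 Realizing an arbitrary update

**Lemma A.1 (Probes).** *There are points $u_a\in\mathbb Q^c$ and coordinates $i_a\in[c]$, for $a\in[Y]$, such that the functions*

$$\pi_a(y)=\partial_{i_a}\ell(y,u_a)-\partial_{i_a}\ell(y,0)$$

*form a basis of $\mathbb R^{\mathcal Y}$.*

*Proof.* Suppose $\nu$ is orthogonal to every function of this form. Then the gradient of $\sum_y\nu_y\ell(y,\cdot)$ is constant on $\mathbb Q^c$, and hence everywhere by continuity. So the sum is affine and $\nu=0$. The functions therefore span $\mathbb R^{\mathcal Y}$. □

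Fix a constant $B\ge1$ such that every element of $[-3,3]^{\mathcal Y}$ equals $B\sum_a\beta_a\pi_a$ with all $|\beta_a|\le1$. For integers $M$ and $L$, take the tag

$$\zeta=(j,a,\sigma,p,e)\in[r]\times[Y]\times\{\pm1\}\times[M]\times[L].$$

Call it *active* if $e=1$. On active tags, let $J(\zeta)\in\mathbb R^{c\times r}$ have entry $-\sigma$ in position $(i_a,j)$ and zeros elsewhere. On inactive tags, let $J(\zeta)=0$. Put $\lambda=1/(2rYLB)$.

**Lemma A.2 (Realization).** *For every $\Phi(x,y)\in[-3,3]^r$ there is an output rule $F^\Phi(x,\zeta)$, which may be chosen freely on inactive tags, such that for all $x,y$,*

$$\Big\|\mathbb E_\zeta\big[J(\zeta)^\top\nabla\ell(y,F^\Phi(x,\zeta))\big]+\lambda\Phi(x,y)\Big\|_\infty=O(1/M).$$

*Proof.* Write $\Phi_j(x,\cdot)=B\sum_a\beta_{ja}(x)\pi_a$. Choose integers $n_{ja}(x)\in[-M,M]$ within $2$ of $M\beta_{ja}(x)$. On an active tag, output $u_a$ if $p\le\sigma n_{ja}(x)$, and output $0$ otherwise. The first case has probability $(\sigma n_{ja})_+/M$ over $p$. Coordinate $j$ of the expectation is therefore

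$$-\frac1{2rYL}\sum_a\sum_{\sigma=\pm1}\sigma\left[\partial_{i_a}\ell(y,0)+\frac{(\sigma n_{ja})_+}{M}\pi_a(y)\right]=-\frac1{2rYL}\sum_a\frac{n_{ja}}M\pi_a(y).$$

This equals $-\lambda\Phi_j(x,y)+O(1/M)$. □

The rule $F^\Phi$ does not use the label, and the same $J$ serves every $\Phi$.

### A.2 Proof of Theorem 3.2

Condition on the read-only random bits of $\mathcal A$, which become frozen weights. Append any randomness of its classifier to the tag. Decrease $\tau_0$ so that $1/\tau_0$ is an integer. Set

$$L=\lceil3/\delta\rceil,\qquad N=\max\{2^b,\lceil3(q+1)/\delta\rceil\},\qquad \Delta=\tau_0/(4N).$$

*Step 1 (an ideal trajectory).* Draw $\omega_0,\dots,\omega_q$ independently and uniformly from $\{0,\dots,N-1\}$. We define vectors $\bar z_t\in\mathbb R^r$, starting from $\bar z_0=0$.

The first $r-1$ coordinates of $\bar z_t$ are *memory*. They encode the counter $t$ and the previous state $S_{t-1}$, with all zeros encoding $t=0$. Each holds $b$ bits as a multiple of $2^{-b}$ in $[0,1)$. The last coordinate is *scratch*. Let $v_t$ be a nearest point to $\bar z_{t,r}$ in the grid $\tau_0(\mathbb Z+\omega_t/N)$.

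Let $S_0$ be the initial state of $\mathcal A$, and let $S_t=\Gamma(S_{t-1},v_t)$ for $t\ge1$. For $t<q$, define $\Phi_t$ as follows. On memory coordinates it is the code of $(t+1,S_t)$ minus the current code. On the scratch coordinate it is $\phi_{S_t}(x,y)-v_t$. Put

$$\bar z_{t+1}=\bar z_t+\mathbb E_D\Phi_t .$$

Since $|\bar z_{t,r}-v_t|\le\tau_0/2$, we have $|\bar z_{t+1,r}-\mathbb E\phi_{S_t}|\le\tau_0/2$. Hence $|v_{t+1}-\mathbb E\phi_{S_t}|\le\tau_0$, so $S_0,\dots,S_q$ is a valid run of $\mathcal A$. It also follows that $\|\bar z_t\|_\infty\le3/2$ and $\|\Phi_t\|_\infty\le3$.

*Step 2 (distance from thresholds).* Reading a memory coordinate means comparing it with the midpoints between multiples of $2^{-b}$. Its distance from them is $2^{-b-1}\ge\Delta$.

Reading the scratch coordinate at time $t$ uses the thresholds $\tau_0(\mathbb Z+\omega_t/N+1/2)$. The $N$ possible threshold sets are disjoint, and their union is a grid of spacing $4\Delta$. So at most one choice of $\omega_t$ puts a threshold within $\Delta$ of $\bar z_{t,r}$. The vector $\bar z_t$ does not depend on $\omega_t$. Thus, with probability at least $1-(q+1)/N\ge1-\delta/3$, every $\bar z_t$ is at distance at least $\Delta$ from the thresholds in use at time $t$. We work on this event.

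*Step 3 (the network).* Let $\alpha=1/M$ and $\eta=\alpha/\lambda$. On the domain $\|w\|_\infty<1$, with $w_0=0$, define

$$f(w;x,\zeta)=J(\zeta)w+F(w/\alpha;x,\zeta).$$

The function $F(z;\cdot)$ compares the coordinates of $z$ with the thresholds in $[-2,2]$. Each comparison is a linear ramp, equal to $0$ or $1$ at distance $\Delta/2$ or more from its threshold. A scratch ramp belonging to time $t'$ is masked by taking its minimum with the indicator that the counter equals $t'$.

From these bits, a Boolean circuit recovers $t$, $v_t$ and $S_t$. On active tags it outputs $F^{\Phi_t}(x,\zeta)$, or $0$ when $t=q$. On inactive tags it outputs $o_y$ for $y=h_{S_t}(x)$.

All these operations have ReLU implementations. A ramp is a difference of two ReLUs. Boolean gates can be written with $\min$ and $1-(\cdot)$, which keeps all values in $[0,1]$, so $F$ is bounded everywhere and $G=O(1)$. Each $w_j$ enters as the trainable offset of the bias in a unit $\mathrm{ReLU}(1+w_j)$. Its product with a bit $\iota$ is $\mathrm{ReLU}(w_j+2\iota-1)-\iota$, which implements $J(\zeta)w$.

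There are $O(r2^b+q/\tau_0)$ ramps. The integers $n_{ja}$ can be computed from a fixed rational approximation of the inverse probe matrix. The size is therefore polynomial when $\mathcal A$ is efficient.

*Step 4 (tracking).* Put $z_t=w_t/\alpha$, so that $z_{t+1}=z_t-g_t/\lambda$. We prove by induction that

$$\|z_t-\bar z_t\|_\infty\le\frac{t\Delta}{4q}. \tag{3}$$

Assume (3) at time $t$. By Step 2, $F$ is constant in $z$ near $z_t$ and takes its ideal value there. Hence $f$ is affine near $w_t$ with Jacobian $J$. At $t=0$, this shows that the stored Jacobian is indeed $J$.

The term $J(\zeta)w_t$ has norm at most $2\alpha$, so it changes $\nabla\ell$ by $O(\alpha)$. At precision $\tau\le\alpha$, Lemma A.2 gives, for $t<q$,

$$\|g_t+\lambda\,\mathbb E\Phi_t\|_\infty\le C\alpha. \tag{4}$$

Choose $M=\lceil4Cq/(\lambda\Delta)\rceil$, with $C\ge1$. Then (4) yields (3) at time $t+1$.

This proves (b). The final network predicts $h_{S_q}(x)$ on every inactive tag, and active tags have probability at most $\delta/3$. This proves (a).

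*Step 5 (finite data and hashing).* The ideal replayed gradients $\bar R_t=J^\top\nabla\ell(y,F^{\Phi_t})$ depend on $D$ and the shifts, but not on the training set. Each coordinate of a batch average of $\bar R_t$ therefore has mean-square deviation $O(1/P)$ from $\mathbb E\bar R_t$.

To remove the tag, identify its range with a finite abelian group. Use $\zeta=H_0+\sum_ix_iH_i$, where the $H_i$ are independent uniform frozen elements. Distinct inputs receive independent uniform tags. The cross term between two examples is then $O(\Pr[x=x'])$, so the mean-square deviation is still $O(1/P)$. The expected mass of active inputs is still $1/L$.

By Chebyshev's inequality, all $qr$ deviations are at most $\alpha$, except with probability $O(qr/(P\alpha^2))$. A polynomial $P\ge M$ makes this at most $\delta/3$. Then (4) holds, provided $C$ was chosen large enough, and Step 4 applies unchanged. The three losses of $\delta/3$ give (c). □

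## B Losses with an Affine Relation: Proofs

### B.1 Proof of Theorem 3.3

Scale the relation so that $\max_y|\nu_y|=1$, and fix two labels $y_0\ne y_1$. The family is indexed by keys $\theta_0,\dots,\theta_k\in\{0,1\}^n$, and we put $\theta_{-1}=0$. An input is $x=(j,i,a,z)$, with *level* $j\in\{0,\dots,k+1\}$, index $i\in[n]$, a bit $a$, and $z\in\{0,1\}^n$.

Each level $j\le k$ has probability $\varepsilon/(k+1)$. Given this level, $(i,a,z,y)$ has density

$$1+\nu_y(-1)^{a+\theta_{j,i}+\theta_{j-1}\cdot z} \tag{5}$$

with respect to the uniform measure. Averaging over $a$ shows that this is a probability density. Level $k+1$ has probability $1-\varepsilon$. There, $(i,a,z)$ is uniform and the label is $y_{\theta_k\cdot z\bmod2}$.

*Step 1 (the SQ algorithm).* Suppose $\theta_{j-1}$ is known. Query $\nu_y(-1)^{a+\theta_{j-1}\cdot z}$, restricted to level $j$ and index $i$. Its mean is

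$$(-1)^{\theta_{j,i}}\,\frac{\varepsilon\sum_y\nu_y^2}{(k+1)nY},$$

whose sign reveals $\theta_{j,i}$. A fixed rational approximation of $\nu$ in the query works equally well. The algorithm recovers the keys in order and predicts the final parity. This proves (a).

*Step 2 (a reference run).* Draw the keys independently and uniformly, and fix the procedure's randomness. For $e\in[k]$, let epoch $e$ consist of the steps that use its $e$-th stored Jacobian $J_e$.

Define $D_e$ by replacing (5) with $1$ on levels $e,\dots,k$, and making the label on level $k+1$ uniform in $\{y_0,y_1\}$. In the *reference run*, every step of epoch $e$ receives the exact mean under $D_e$. These answers involve only $\theta_0,\dots,\theta_{e-1}$. Consequently:

- whether epoch $e$ begins, and the choice of $J_e$, depend only on $\theta_0,\dots,\theta_{e-2}$;
- the whole reference run is independent of $\theta_k$.

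*Step 3 (the reference run is usually valid).* We use Parseval's identity in the following form. If $|\varphi|\le G$ and $\theta$ is uniform and independent of $\varphi$, then $\mathbb E_z[(-1)^{\theta\cdot z}\varphi(z)]$ has root-mean-square at most $G2^{-n/2}$.

Fix a coordinate and a step in epoch $e$. By (2), a level $j$ with $e\le j\le k$ contributes

$$\frac{\varepsilon}{k+1}\;\mathbb E_{i,a,z,\zeta}\left[(-1)^{a+\theta_{j,i}+\theta_{j-1}\cdot z}\,\frac{J_e(x,\zeta)^\top v}{Y}\right]$$

to the difference between the true mean and the reference answer. This expression does not involve $w$, so it is the same throughout the epoch. Also by (2), the entries of $J_e^\top v/Y$ are bounded by $G$.

The key $\theta_{j-1}$ is independent of $(J_e,\theta_j)$. By Parseval and the triangle inequality, the sum over these levels has root-mean-square at most $\varepsilon G2^{-n/2}$. Its magnitude exceeds $\varepsilon\tau G$ with probability at most $2^{-n}/\tau^2$.

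Level $k+1$ contributes

$$(1-\varepsilon)\,\mathbb E_{i,a,z,\zeta}\left[(-1)^{\theta_k\cdot z}\,\frac{R_w(x,\zeta,y_0)-R_w(x,\zeta,y_1)}2\right].$$

The reference run is independent of $\theta_k$, so the magnitude of this term exceeds $(1-\varepsilon)\tau G$ with probability at most $2^{-n}/\tau^2$.

Take a union bound over $m$ coordinates, with $k$ epochs for the first term and $T$ steps for the second. All reference answers satisfy (1), except with probability $m(k+T)2^{-n}/\tau^2$.

*Step 4 (the error).* For $z\ne0$, the parity $\theta_k\cdot z$ is uniform and independent of the reference classifier. Its average error is therefore at least $(1-\varepsilon)(1-2^{-n})/2$. Subtract the probability from Step 3 and average over the procedure's randomness. Some choice of keys attains the resulting bound. □

### B.2 Proof of Theorem 4.2

For the two labels,

$$R_w(x,\zeta,y_\pm)=\tfrac12\big(R_w(x,\zeta,y_+)+R_w(x,\zeta,y_-)\big)\pm J(x,\zeta)^\top v .$$

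Fix an input distribution $\mu$, and suppose $\omega$ satisfies $\|\mathbb E_\mu[h\psi_\omega]\|_\infty\le\tau$. At every step, the mean of the first term is then a valid answer for both $h$ and $-h$. These answers produce the same classifier for both targets, and its two errors sum to at least $1$. By assumption the two expected errors sum to at most $1/2$, so such $\omega$ have probability at most $1/2$.

Let $\psi$ be the feature map of $K$. We have shown that $\|\mathbb E_\mu[h\psi]\|^2\ge\tau^2/(2m)$ for every $\mu$. Let $\psi_*$ be the point of least norm in the convex hull of $\{h(x)\psi(x)\}$. Minimality gives $\langle\psi_*,h(x)\psi(x)\rangle\ge\|\psi_*\|^2$ for all $x$. Hence $\psi_*/\|\psi_*\|$ separates $h$ with margin at least $\|\psi_*\|\ge\tau/\sqrt{2m}$. □

## C Rank and Memory: Proof of Theorem 3.4

**From memory to rank.** Apply Theorem 3.2 with $b=\lceil\log_2d\rceil$.

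**From rank to memory.** Consider $T$ steps of frozen-Jacobian descent with rank $r$ and precision $\tau$. Fix an orthonormal basis of the row span of $J_0$. Every replayed gradient lies in this span and has coordinates bounded by $\sqrt mG$.

Put $\Delta=\tau G/(2\sqrt r)$. One query of tolerance $\tau/(2\sqrt{rm})$ estimates a coordinate of $\mathbb ER_w$ to within $\Delta$. Round each estimate to $\Delta\mathbb Z$. The resulting vector has Euclidean error at most $\tfrac32\Delta\sqrt r<\tau G$, so it satisfies (1).

With these answers, $(w_t-w_0)/(\eta\Delta)$ has $r$ integer coordinates, each of size $O(T\sqrt{rm}/\tau)$. Storing them, the partly computed next gradient, and the counters takes $O(r\log(2Tm/\tau))$ bits. This proves (a).

**Finite families.** We follow the compression argument of Steinhardt et al. (2016). Simulate the SQ algorithm while keeping a set of candidate distributions, initially $\mathcal P_d$. For each query, let $\mu$ be a median of its means over the candidates. Obtain a rounded estimate $v$ accurate to $\tau_0/4$.

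If $|v-\mu|\le\tau_0/2$, give the algorithm the valid answer $\mu$ and record nothing. Otherwise give it $v$, record $v$ and the time, and keep only candidates whose mean is within $\tau_0/4$ of $v$. These lie strictly on one side of the median, so at most half remain. The true distribution always remains.

There are thus at most $\log_2|\mathcal P_d|$ records, each of $O(\log d)$ bits. Together with the current time, they determine the candidates and the whole transcript. Part (a) now gives (b). □

## D Standard Losses and the Readout: Proofs

### D.1 Proof of Proposition 4.1

(a) For either loss, $\ell(y,\cdot)-\ell(y',\cdot)$ is affine.

(b) Both losses have the form $-\log p_y+\chi(p_y)$ with $\chi$ bounded. Write $\Lambda(u)=\log\sum_ye^{u_y}$. Then

$$\sum_y\nu_y\ell(y,u)=\Big(\sum_y\nu_y\Big)\Lambda(u)-\langle\nu,u\rangle+\sum_y\nu_y\chi(p_y).$$

Suppose this is affine. Since $\Lambda(u)+\Lambda(-u)$ is unbounded, we must have $\sum_y\nu_y=0$. The last sum is then bounded and affine, hence constant. Differentiating on the open simplex gives $\nu_y\chi'(p_y)=\nu_{y'}\chi'(p_{y'})$.

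If $\chi(p)=\xi(1-p)$, all $\nu_y$ are equal and therefore zero. For the focal loss, $\chi(p)=(1-(1-p)^\gamma)\log p$. Its derivative is unbounded as $p\to0$ and bounded on $[1/2,1)$. Letting $p_y\to0$ with $p_{y'}\ge1/2$ gives $\nu_y=0$.

(c) The even and odd parts of $\nu_+\varphi(u)+\nu_-\varphi(-u)$ are $(\nu_++\nu_-)\varphi_{\rm even}$ and $(\nu_+-\nu_-)\varphi_{\rm odd}$. A function is affine exactly when its even part is constant and its odd part is linear. For $e^{-u}$ and $(1-u)_+^2$, both parts grow faster than linearly. □

### D.2 Proof of Proposition 4.3

Here $y=\pm1$ and $\ell'(y,u)=A(u)-\kappa y$, where $\kappa>0$ and $A$ is smooth with $A(0)=0$ and $A'>0$. With the single probe $\pi_1=A(1)$, the proof of Lemma A.2 realizes every $\Phi$ that does not depend on $y$. It does so with $\lambda=1/(2rLB)$, for any sufficiently large $B$.

Let $\Psi_0$ be the network of Appendix A.2, modified as below. Add features $\Psi_1,\dots,\Psi_q$, controlled by the same circuit, and initialize $\rho=(1,0,\dots,0)$. Double $L$, and reserve the tags with $e=2$ by setting $\Psi_0=0$ on them. The stored Jacobian for $w$ is still $J$.

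Write query $t$ as $\phi^0(x)+y\phi^1(x)$, and put $\mu=\mathbb E[y\phi^1]$. We spend two steps on this query, with the counter recording half-steps. The feature $\Psi_{t+1}$ is zero except as specified.

*First step.* Use the field $\Phi_t$ with $\phi^0$ in place of the query. Set $\Psi_{t+1}=\phi^1(x)$ on tags with $e=2$. The ideal output on those tags is $0$, so the readout update sets $\rho_{t+1}=\eta\kappa\mu/L$.

*Second step.* Use the field that only advances the counter, without reading the scratch coordinate. Take $n_{r1}=0$, so that $F=0$ on active tags with $j=r$. On those with $\sigma=1$, set

$$\Psi_{t+1}=\frac{L}{\eta\kappa BA'(0)} .$$

These tags have mass $\lambda B$ and ideal output $\mu/(BA'(0))$. Their label term cancels against the tags with $\sigma=-1$. The scratch coordinate therefore gains

$$B\,A\!\left(\frac{\mu}{BA'(0)}\right)=\mu+O(1/B).$$

Together, the two steps reproduce one step of the ideal trajectory.

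It remains to bound the errors in each update of $z=w/\alpha$:

- the expansion above contributes $O(1/B)$;
- the rounding in Lemma A.2 and the term $Jw$ contribute $O(\alpha/\lambda)$;
- the weight $\rho_0$ drifts by $O(q\eta)$, which contributes $O(q\alpha/\lambda^2)$;
- gradient errors, including those accumulated in $\rho_{t+1}$ before it is read, contribute $O(qL\tau G/\lambda)$.

Choose $B$ and then $\alpha$ to make the first three terms small. On the domain $\|w\|_\infty<1$, $\|\rho\|_\infty<2$, the scale $G$ is then polynomial, and we choose $\tau$ last. Each $\rho_{t+1}$ changes by only $O(1/B)$ when it is read, so the run stays in this domain. Polynomial choices make the total error per step at most $\Delta/(8q)$. The induction (3) now applies over $2q$ steps. □
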